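# The Gaussian Mixture Kalman Inversion Flow Can Fail to Converge on Nearly Linear Problems With Gaussian Posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian mixture Kalman inversion (GMKI), due to Chen, Huang, Huang, Reich and Stuart, approximates a Bayesian posterior by $K$ Gaussians without differentiating the forward map. For linear forward maps, its continuous-time limit decreases the Kullback–Leibler divergence. We show that no general convergence theorem for this flow extends to nearly linear forward maps.

Given any linear inverse problem in dimension $d\ge2$, we append $d+2$ smooth, arbitrarily weak observations so that the posterior remains exactly Gaussian. With one component, the flow converges exponentially from every initial state. With any number $K\ge2$ of components, every stationary state is unstable, and from almost every initial state either a mean or covariance degenerates or the density has no limit. On a nonempty open set of initial states degeneration is excluded, so almost all of these solutions oscillate forever. The dynamical conclusions persist under small Lipschitz perturbations of the forward map, uniformly in $K$. The results concern the continuous-time flow with exact Gaussian integrals.

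*Keywords:* Bayesian inverse problems, Kalman methodology, Gaussian mixtures, statistical linearization, non-convergence.

## 1. Introduction

This paper constructs inverse problems that limit any convergence theory for the GMKI flow of [1]. Subsections 1.1 and 1.2 describe the flow and the question, and Subsections 1.3 and 1.4 give the ideas and the main theorem. Related work and the plan of the paper follow.

### 1.1. Context

Consider recovering $\theta\in\mathbb R^d$ from $y=\mathcal G(\theta)+\eta$, with noise $\eta\sim\mathcal N(0,\Sigma_\eta)$ and prior $\mathcal N(r_0,\Sigma_0)$. The posterior is $\rho_{\rm post}\propto e^{-\Phi_R}$, where
$$\Phi_R=\tfrac12|F|^2,\qquad F(\theta)=\big(\Sigma_\eta^{-1/2}(\mathcal G(\theta)-y),\ \Sigma_0^{-1/2}(\theta-r_0)\big).$$
GMKI evolves a mixture $\rho=\sum_{k=1}^Kw_k\mathcal N(m_k,C_k)$. Let $\mathbb E_k$ denote expectation under component $k$, and put $\bar F_k=\mathbb E_kF$ and $J_k=\mathbb E_k\nabla F$. By Stein's identity, the continuous-time limit in [1, Proposition 5] is
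$$
\begin{aligned}
\dot m_k&=-C_k\big(\mathbb E_k\nabla\log\rho+J_k^T\bar F_k\big),\\
\dot C_k&=-C_k\big(\mathbb E_k\nabla^2\log\rho+J_k^TJ_k\big)C_k,\\
\dot w_k&=-w_k(\mathbb E_k-\mathbb E_\rho)[\log\rho+\Phi_R].
\end{aligned}\tag{1}
$$

A *state* consists of positive weights with sum one, means, and positive definite covariances. A solution is *nondegenerate* if it exists for all $t\ge0$ and all $m_k,C_k,C_k^{-1}$ stay bounded. Its weights may tend to zero.

### 1.2. Guiding Motivations

For linear $\mathcal G$, the divergence ${\rm KL}[\rho_t\Vert\rho_{\rm post}]$ is a Lyapunov function of (1) for every $K$ [1, Proposition 6]. A simplified flow for well-separated modes, with one component per mode, converges exponentially [1, Proposition 7]. Convergence for general targets is left open in [1, Section 7].

Three modest extensions suggest themselves. One could assume that the posterior is Gaussian, rather than that $\mathcal G$ is linear. One could assume that $\mathcal G$ is close to linear. Or one could ask only for convergence to some limit, possibly biased, with many components and a random start. We show that convergence can fail even when all three concessions are made together.

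### 1.3. Key Ingredients of the Construction

When several components share a mode, the linearized Fisher–Rao restoring force acts only on their weighted average. Their differences are governed by the error of the Kalman approximation, however small it is. We design this error so that two covariance entries spiral outward.

Such an instability might only lead the mixture to another equilibrium. The main step is to exclude all other equilibria for all $K$ at once. For this we test the stationarity equations against a rotating Ornstein–Uhlenbeck flow, which preserves Gaussian mixtures.

The density might still converge if the oscillating components lost their weight. We therefore arrange that a light oscillating component gains weight on average.

### 1.4. Contributions

Write $\|\mathcal G\|=|\mathcal G(0)|+{\rm Lip}(\mathcal G)$.

**Theorem 1.** *Fix an inverse problem as above with linear forward map $\mathcal G_0$ and $d\ge2$, and let $\epsilon>0$. There is a smooth map $\mathcal G_1:\mathbb R^d\to\mathbb R^{d+2}$ with $\|\mathcal G_1\|\le\epsilon$ and the following properties. Append the observations $0=\mathcal G_1(\theta)+\eta'$, with independent noise $\eta'\sim\mathcal N(0,I)$, so that $\mathcal G=(\mathcal G_0,\mathcal G_1)$. Then the posterior is Gaussian, and there is a Gaussian $\mathcal N_\star$ such that the flow (1) satisfies:*

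*(a) For $K=1$, every solution converges exponentially to $\mathcal N_\star$.*

*(b) For every $K$, the stationary states are exactly those whose components all equal $\mathcal N_\star$. For $K\ge2$, they are all linearly unstable.*

*(c) For every $K\ge2$, the initial states whose solution is nondegenerate and has a weakly convergent density form a Lebesgue null set.*

*(d) For every $K$, there is an open set of initial states with nondegenerate solutions. It contains every state whose components coincide.*

*Moreover, there is $\tau>0$, independent of $K$, such that (a)–(d) hold for every forward map $\widetilde{\mathcal G}$ with $\|\widetilde{\mathcal G}-\mathcal G\|\le\tau$, with a possibly different $\mathcal N_\star$.*

In particular, for $K\ge2$ and almost every initial state, the parameters have no limit with positive definite covariances, even if zero weights are allowed. By (c) and (d), the density oscillates forever from almost every sufficiently small perturbation of $K$ copies of the exact posterior.

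### 1.5. Literature Review

#### 1.5.1. Gaussian Mixture Variational Inference

The flow (1) approximates a natural gradient method for mixtures [1, 5]. Che et al. [3] attribute the inaccuracy of GMKI on overlapping modes to inconsistent quadrature, and support this numerically. For a related Monte Carlo scheme, [4] proves convergence for a Gaussian target with $K=1$, and under a well-separation approximation with one component per mode.

For other objectives, over-parameterized location mixtures converge globally to a single Gaussian target [6, 7]. Those results concern gradient methods. Theorem 1 shows what can happen once the Kalman approximation removes the gradient structure.

#### 1.5.2. Kalman Methodology

The case $K=1$ comes from [2]. Kalman approximations are known to be biased for nonlinear maps [8], and undamped iterated statistical linearization can diverge [9]. Collapsed ensembles are linearly unstable in an ensemble method with sufficiently strong added repulsion [10]. In Theorem 1 there is no step size, the nonlinearity is arbitrarily weak, and the single-Gaussian method converges globally. We know of no earlier non-convergence theorem for (1) in this regime.

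#### 1.5.3. Techniques

The first identity in Proposition 1 is the classical entropy dissipation formula for the Ornstein–Uhlenbeck flow, written in mixture parameters. A related pairing of the gradient with the parameters is used in [6]. Rotational drifts that preserve a Gaussian are studied in [11]. Our treatment of weights follows the idea of average Lyapunov functions [12]. The null-set argument is a standard cone argument for unstable equilibria; compare [13].

### 1.6. Organization

Section 2 rewrites the flow, and Section 3 defines the forward map. Section 4 states the steps of the analysis and deduces Theorem 1. Section 5 concludes. The propositions are proved in the appendices.

## 2. The Flow Relative to a Gaussian

### 2.1. Coordinates

Describe a Gaussian $\mathcal N_x$ by $x=(m,b)$, where $C=I+b\succ0$. Put
$$P=C^{-1},\qquad |x|^2=|m|^2+{\rm tr}(b^2),\qquad S=|m|^2+{\rm tr}\,C.$$
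Thus $\mathcal N_0$ is the standard Gaussian. For a function $\varphi(\theta)$ write $\bar\varphi(x)=\mathbb E_x\varphi$. On functions of $x$, the symbol $\nabla$ means $\nabla_m$.

Fix a scale $\gamma>0$. For any Lipschitz $F$, define $g,\beta,r$ by
$$J^T\bar F=m+\gamma g,\qquad J^TJ=I+\gamma\beta,\qquad \gamma r(x)=(\mathbb E_0-\mathbb E_x)\big[\Phi_R-\tfrac12|\theta|^2\big].\tag{2}$$
For a mixture $\rho$, let $f=\log(\rho/\mathcal N_0)$ and $u(x)=\mathbb E_xf$. Write $\langle\Psi\rangle=\sum_kw_k\Psi(x_k)$, and set
$$Y=(-Cg,\,-C\beta C),\qquad V=(C\nabla u,\ C\nabla^2u\,C).$$
Then (1) becomes
$$\dot x_k=\gamma Y(x_k)-V(x_k),\qquad \frac{\dot w_k}{w_k}=(\gamma r-u)(x_k)-\langle\gamma r-u\rangle.\tag{3}$$
A component of zero weight in the mixture $\rho=\mathcal N_0$ follows the field $\gamma Y$. We call it a *test component*, and write $Y\Psi$ for the derivative of $\Psi$ along $Y$.

### 2.2. An Identity for Stationary Mixtures

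Let $\Omega=e_1e_2^T-e_2e_1^T$ and $\mathcal I=\mathbb E_\rho|\nabla f|^2$. For $\nu\in\{0,\frac12\}$ and $\lambda>0$, define
$$\Gamma_\nu=m\cdot g+{\rm tr}(b\beta)-\nu\,m^T\beta m,\qquad T=\Omega m\cdot g+{\rm tr}(\Omega b\beta),\qquad W=\Gamma_0+\lambda T.$$

**Proposition 1.** *Every finite Gaussian mixture, with zero weights allowed, satisfies*
$$\big\langle m\cdot\nabla u+{\rm tr}(b\nabla^2u)\big\rangle=\mathcal I,\qquad\big\langle\Omega m\cdot\nabla u+{\rm tr}(\Omega b\nabla^2u)\big\rangle=0.\tag{4}$$
*If $\dot x_k=0$ whenever $w_k>0$, then*
$$\mathcal I+\gamma\langle W\rangle=0.\tag{5}$$

The proof is in Appendix A.1. By (5), positivity of the single function $W$ away from $0$ classifies the stationary mixtures for all $K$.

## 3. The Forward Map

The parameters are fixed in the order $a,L,\lambda,\kappa,\delta,\gamma$. Here $L$ is large, and each of the others is positive and sufficiently small in terms of its predecessors. Constants $c>0$, and those implicit in $O(\cdot)$ and $\lesssim$, may depend on the linear problem, on $a$, and on $L,\lambda$ once these are fixed. Unless indicated, they do not depend on $K,\kappa,\delta,\gamma$.

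### 3.1. Building Blocks

For $s\ge-1$, put $z=s/(2+s)$, and let $Z$ be standard normal. For $\varphi(t)=t^{2j+1}e^{-t^2/2}$, integration by parts gives
$$\mathbb E\varphi'(\sqrt{1+s}\,Z)=(2j+1)!!\Big(\frac{1+z}2\Big)^j\Big(\frac{1-z}2\Big)^{3/2}.$$
Taking linear combinations, we obtain odd Schwartz functions $h_1,h_3$ such that
$$
\begin{aligned}
\psi_1(s)&:=\mathbb Eh_1'(\sqrt{1+s}\,Z)=(1-z)^{3/2}z(2+5z+4z^2),\\
\psi_3(s)&:=1+\mathbb Eh_3'(\sqrt{1+s}\,Z)=1-(1-z)^{3/2}\big(1+\tfrac32z+\tfrac{15}8z^2\big).
\end{aligned}
$$
We have $s=2z+2z^2+O(z^3)$ and $2+5z+4z^2>0$. Also $\psi_3=\frac{105}{16}\int_0^zt^2\sqrt{1-t}\,dt$. Consequently, on bounded subsets of $[-1,\infty)$,
$$\psi_1=s+O(|s|^3),\qquad s\psi_1\ge cs^2,\qquad\psi_3=O(|s|^3),\qquad s\psi_3\ge cs^4.\tag{6}$$

Next choose an even Schwartz function $\alpha=\alpha_0+\kappa\alpha_1$ on $\mathbb R^d$ with
$$\mathbb E_0\alpha=0,\qquad\mathbb E_0\nabla^2\alpha=2(I-e_1e_1^T),\qquad\mathbb E_0\partial_2^4\alpha=4\kappa,\tag{7}$$
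and with all other fourth derivatives of mean zero under $\mathcal N_0$. This is possible because it prescribes finitely many even Hermite coefficients.

Let $\sigma$ be the uniform measure of mass $d$ on the unit sphere. Let $\sigma'$ be the uniform measure of mass $d-1$ on the unit sphere of $e_2^\perp$. Define the odd vector field $H(\theta)=\theta+h(\theta)$ by
$$h=\int n\,h_3(n\cdot\theta)\,d\sigma(n)+\int n\,h_1(n\cdot\theta)\,d\sigma'(n)+\Omega(\alpha\theta-\nabla\alpha)-\gamma e_2h_1(\theta_2).\tag{8}$$
The four terms will supply, respectively, cubic damping of all covariance entries, linear damping of some entries, rotation, and a weak instability.

### 3.2. The Additional Observations

The flow is unchanged by invertible affine changes of the variable $\theta$ [1, Proposition 8]. Given $a\in(0,\frac12]$, we may therefore assume that the linear problem has $\Phi_R=\frac12(1-a^2)|\theta|^2+{\rm const}$. Put $\gamma'=\gamma/(4a^2)$ and
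$$\xi=\sqrt{4+|\theta|^2},\qquad\chi=\sqrt{M-(1+2\gamma')\,\theta\cdot h-\gamma'|h|^2}.$$
Both $h$ and $\theta\cdot h$ are bounded, so we can fix $M$ such that $\chi\ge1$ for all $\kappa,\gamma\le1$. The new forward map is
$$\mathcal G_1(\theta)=\Big(a\theta+\frac\gamma{2a}H(\theta),\ \sqrt{\gamma L}\,\xi(\theta),\ \sqrt\gamma\,\chi(\theta)\Big).\tag{9}$$

The change of variables and its inverse are bounded uniformly in $a$. Hence $\|\mathcal G_1\|\le\epsilon$ in the original variables once $a$ and then $\gamma$ are small. Any fixed number of higher derivatives can be made uniformly small in the same way.

Write $J_H=\mathbb E_x\nabla H$, $\Pi=I-e_2e_2^T$, $b'=\Pi b\Pi$ and $E_{ij}=e_ie_j^T+e_je_i^T$.

**Proposition 2.** *With $\ell=L+1+\gamma'$, the posterior is $\mathcal N(0,(1+\gamma\ell)^{-1}I)$, and $r=-\frac\ell2(|m|^2+{\rm tr}\,b)$. Furthermore,*
$$
\begin{aligned}
g&=\tfrac12(\bar H+J_H^Tm)+\gamma'J_H^T\bar H+L\bar\xi\,\nabla\bar\xi+\bar\chi\,\nabla\bar\chi,\\
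\beta&=\tfrac12(J_H+J_H^T)+\gamma'J_H^TJ_H+L\nabla\bar\xi\,\nabla\bar\xi^T+\nabla\bar\chi\,\nabla\bar\chi^T.
\end{aligned}\tag{10}
$$
*The function $g$ is odd in $m$, and $\beta$ is even in $m$. On bounded sets,*
$$
\begin{aligned}
\beta={}&\frac{2b'+({\rm tr}\,b')\Pi}{d+1}+(1+\kappa b_{22})(b_{22}E_{12}-b_{12}E_{22})+\sum_{j\ge3}(b_{2j}E_{1j}-b_{1j}E_{2j})\\
&-\frac\gamma2b_{22}E_{22}+O\big(|m|^2+|b|^3+\gamma|b|^2\big).
\end{aligned}\tag{11}
$$
*In particular, $Y(0)=0$.*

The proof is in Appendix A.2. In these coordinates, the Gaussian $\mathcal N_\star$ of Theorem 1 is $\mathcal N_0$.

## 4. Theoretical Analysis

### 4.1. Stationary States

**Proposition 3.** *There are $S_0>d$, $L$ and $\lambda$ such that, for $\kappa\le1$, $\nu\in\{0,\frac12\}$ and small $\gamma$,*
$$
\Gamma_\nu\ge\begin{cases}c\,(|m|^2+|b'|^2+|b|^4)-O(\gamma|b|^2),&S\le S_0,\\ S/4,&S\ge S_0,\end{cases}\tag{12}
$$
*and*
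$$
W\ge\begin{cases}c|x|^2,&S\le S_0,\\ S/8,&S\ge S_0.\end{cases}\tag{13}
$$

The proof is in Appendix B.1. The rotational term $\lambda T$ compensates for the negative term in (12).

### 4.2. Test Components

Define
$$\Lambda=\tfrac12m^TPm+{\rm tr}\,P-\log\det P-d,\qquad U=\{\Lambda\le\delta\}.$$
The function $\Lambda$ has compact sublevel sets and is positive except at $0$. Near $0$ it equals $\frac12|x|^2+O(|x|^3)$. Let $\mathcal M$ be the Jacobian of $Y$ at $0$.

**Proposition 4.** *For $\kappa$, then $\delta$, then $\gamma$ sufficiently small, the following hold.*

*(i) $Y\Lambda=-\Gamma_{1/2}\le-c_\delta(1+S)$ wherever $\Lambda\ge\delta/2$.*

*(ii) $\mathcal M$ is invertible and has an eigenvalue with positive real part. There are a quadratic form $Q$ and constants $q_0,c_\gamma>0$, which may depend on all the parameters, such that $YQ\le-c_\gamma|x|^2$ on $U\cap\{Q\ge-q_0\}$.*

*(iii) There is a smooth function $\phi$ with $\phi(0)=0$ such that $r+Y\phi\ge c\kappa|x|^2$ on $U$.*

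*(iv) The function $\Theta=e^\phi\Lambda$ satisfies $Y\Theta+r\Theta\le-c|m|^2+O(\gamma|x|^2)$ on $U$. Its full gradient is $x+O(|x|^2)$.*

The proof is in Appendix B.2. Part (iii) expresses that a test component which stays in $U$, but away from $0$, gains weight.

### 4.3. Non-Convergence

**Proposition 5.** *Let $F$ be any Lipschitz residual. Suppose that $Y(0)=0$, that $W>0$ away from $0$, and that (i)–(iii) of Proposition 4 hold. Then (b) and (c) of Theorem 1 hold with $\mathcal N_\star=\mathcal N_0$.*

The proof is in Appendix C.1.

### 4.4. A Trapping Region

Let $p=\langle(m,\,b+mm^T)\rangle$. It measures the difference between the first two moments of $\rho$ and those of $\mathcal N_0$.

**Proposition 6.** *For the map (9), with $\delta$ and then $\gamma$ small independently of $K$, the open set*
$$\mathcal T=\big\{\Lambda(x_k)<\delta\text{ for all }k,\quad|p|<\gamma^2,\quad\langle\Theta\rangle<\gamma^{3/2}\big\}$$
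*is forward invariant. Whenever one of these quantities attains its bound on $\overline{\mathcal T}$, its time derivative is at most a negative constant independent of $K$.*

The proof is in Appendix C.2.

### 4.5. One Component and Robustness

**Proposition 7.** *For small $\gamma$ there is $\tau>0$, independent of $K$, such that the following hold whenever $\|\widetilde{\mathcal G}-\mathcal G\|\le\tau$.*

*(i) Statement (a) holds, and $\mathcal N_\star=\mathcal N_0$ if $\widetilde{\mathcal G}=\mathcal G$.*

*(ii) The set $\mathcal T$ is forward invariant and contains the states whose components all equal $\mathcal N_\star$.*

*(iii) The hypotheses of Proposition 5 hold in affine coordinates that make $\mathcal N_\star$ standard.*

The proof is in Appendix C.3.

### 4.6. Summary of the Analysis

*Proof of Theorem 1.* The posterior for (9) is Gaussian by Proposition 2. Propositions 5 and 7 give (a)–(c), for $\mathcal G$ and for its perturbations.

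For (d), take the initial states whose solutions enter $\mathcal T$. They form an open set. Inside $\mathcal T$ the components lie in the compact set $U$ and $\dot w_k/w_k$ is bounded, so these solutions are global and nondegenerate. Coinciding components follow the flow for $K=1$, and hence enter $\mathcal T$ by (a). ∎

**Remark 1.** No continuous function on $\overline{\mathcal T}$, with zero weights included, decreases strictly along all nonstationary solutions when $K\ge2$. Otherwise LaSalle's principle, (5) and (13) would give $\rho_t\to\mathcal N_0$ throughout $\mathcal T$, contradicting (c). Thus [1, Proposition 6] cannot be extended to this example by choosing another Lyapunov function. ◊

**Remark 2.** The oscillation in $\mathcal T$ is small: by (A.3) below, the density stays within total variation distance $O(\gamma^{3/2})$ of $\mathcal N_0$. It can be large for special initial states in high dimension. For $n$ independent copies of the problem, ${\rm Lip}(\mathcal G_1)$ is unchanged, and $\rho_t^{\otimes n}$ solves (1) with $K^n$ components. Two distinct limit points of $\rho_t$ then give limit points of $\rho_t^{\otimes n}$ whose total variation distance tends to one as $n\to\infty$. ◊

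## 5. Conclusion

Arbitrarily weak additional observations turn any linear inverse problem in dimension at least two into one where the GMKI flow converges with one component and has no stable equilibrium with more. A convergence theorem allowing more components than modes therefore needs hypotheses beyond a Gaussian posterior and a nearly linear forward map. Since the examples fill an open set, genericity of the forward map does not suffice either.

We have not treated $d=1$, or the discrete algorithm with its quadrature rules. Nor have we determined whether solutions starting outside the open set in (d) can degenerate.

## Appendix A. Identities and Expansions

### A.1. Proof of Proposition 1

The derivatives of $f$ grow at most polynomially. For any matrix $X$, Gaussian integration by parts gives
$$\mathbb E_x[X\theta\cdot\nabla f]=Xm\cdot\nabla u+{\rm tr}(XC\nabla^2u).$$
Since $\nabla f=\theta+\nabla\log\rho$, the first average in (4) equals
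$$\int(\theta\cdot\nabla f-\Delta f)\rho=\int\nabla f\cdot(\theta+\nabla\log\rho)\rho=\mathcal I.$$
Since ${\rm tr}(\Omega\nabla^2u)=0$, the second equals $\int\Omega\theta\cdot(\theta\rho+\nabla\rho)$. This vanishes because $\Omega$ is antisymmetric.

If $\dot x_k=0$, then $\nabla u=-\gamma g$ and $\nabla^2u=-\gamma\beta$ at $x_k$. Substitution in (4) gives (5). ∎

### A.2. Proof of Proposition 2

The quantities $|F|^2$, $J^T\bar F$ and $J^TJ$ are additive over blocks of $F$. The original block contributes $(1-a^2)|\theta|^2+{\rm const}$, $(1-a^2)m$ and $(1-a^2)I$, respectively. Adding (9) gives (10) and
$$|F|^2=|\theta|^2+\gamma\big(\theta\cdot H+\gamma'|H|^2+L\xi^2+\chi^2\big)+{\rm const}=(1+\gamma\ell)|\theta|^2+{\rm const}.$$
This determines the posterior and $r$. The parity statements hold because $H$ is odd and $\xi,\chi$ are even.

All derivatives of $H,\xi,\chi$ of positive order are bounded. By the heat equation $\partial_C\bar\varphi=\frac12\nabla^2\bar\varphi$, the functions in (10) therefore have bounded derivatives on bounded sets of $x$, even near singular $C$.

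At $m=0$ we have $\nabla\bar\xi=\nabla\bar\chi=0$. Put $A=\mathbb E_{(0,b)}\nabla^2\alpha$. Using $\mathbb E_{(0,b)}[\theta\nabla\alpha^T]=CA$ and $\int nn^Td\sigma=I$, we find
$$
\begin{aligned}
J_H(0,b)={}&\int\psi_3(n^Tbn)nn^Td\sigma+\int\psi_1(n^Tbn)nn^Td\sigma'\\
&+\bar\alpha\,\Omega+\Omega bA-\gamma\psi_1(b_{22})e_2e_2^T.
\end{aligned}\tag{A.1}
$$
By (6) and (7), $J_H(0,b)=O(|b|)$, and
$$A=2(I-e_1e_1^T)+2\kappa b_{22}e_2e_2^T+O(|b|^2).$$
The fourth moments of the sphere give
$$\int(n^Tbn)nn^Td\sigma'=\frac{2b'+({\rm tr}\,b')\Pi}{d+1}.$$
Taking the symmetric part of (A.1) now proves (11) at $m=0$. Evenness gives the error $O(|m|^2)$. ∎

### A.3. Mixtures Near the Standard Gaussian

Put $v=\langle|x|^2\rangle$, $v_m=\langle|m|^2\rangle$ and $\mu=|p|+v$.

**Lemma 1.** *There is a closed ball $B$ about $0$ such that every mixture with all $x_k\in B$ satisfies, uniformly in $K$,*
$$\|u\|_{C^4(B)}\lesssim\mu,\qquad V(0)=p+O(\mu^2),\qquad v^2\lesssim\mathcal I+v_m^2.$$
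*For each $K$, the field (3) is $C^1$ on these states, up to and including zero weights.*

*Proof.* Since $|\langle x\rangle|\le\mu$, Taylor's formula gives
$$\langle\Psi\rangle=\Psi(0)+O\big(\mu\|\Psi\|_{C^2(B)}\big).\tag{A.2}$$
Choose $B$ so small that $\mathcal N_0/\mathcal N_x$, the ratio $\mathcal N_x/\mathcal N_0$, and the $x$-derivatives of the latter up to order four are all $O(e^{|\theta|^2/20})$. Then $\zeta=\rho/\mathcal N_0$ satisfies
$$|\zeta-1|\lesssim\mu e^{|\theta|^2/20},\qquad\zeta^{-1}\lesssim e^{|\theta|^2/20}.\tag{A.3}$$
Consequently,
$$|f|\lesssim\mu e^{|\theta|^2/10},\qquad|f-(\zeta-1)|\le(\zeta-1)^2/\zeta\lesssim\mu^2e^{3|\theta|^2/20}.$$
Differentiating the Gaussian in $u=\int f\mathcal N_x$ proves the first bound. For the second, note that $V(0)=\mathbb E_0[(\theta,\ \theta\theta^T-I)f]$, and that replacing $f$ by $\zeta-1$ gives exactly $p$.

The first derivatives of $f$ in the weights and component parameters are continuous and $O(e^{|\theta|^2/10})$. Dominated convergence gives the $C^1$ assertion.

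For the third bound, let $n$ be a unit vector and let ${\rm He}_j$ be the Hermite polynomials. Put $t=n\cdot m$ and $s=n^Tbn$. Integration by parts and Cauchy–Schwarz give
$$\langle t^4+6t^2s+3s^2\rangle=\mathbb E_\rho{\rm He}_4(n\cdot\theta)=\mathbb E_\rho\big[{\rm He}_3(n\cdot\theta)\,n\cdot\nabla f\big]\lesssim\sqrt{\mathcal I}.$$
Averaging over $n$ yields $\langle|b|^2\rangle\lesssim\sqrt{\mathcal I}+v_m$. ∎

We always take $\delta$ small enough that $U\subset B\cap\{S\le S_0\}$.

## Appendix B. Estimates for the Forward Map

### B.1. Proof of Proposition 3

*The terms containing $\xi$.* By (10), we can write $\Gamma_\nu=L\Gamma^\xi+\Gamma^{\rm rest}$, where $\Gamma^{\rm rest}$ does not depend on $L$ and
$$\Gamma^\xi=\bar\xi q+\nabla\bar\xi^TC\nabla\bar\xi-|\nabla\bar\xi|^2-\nu q^2,\qquad q=m\cdot\nabla\bar\xi.$$
We have $\nabla\bar\xi=Dm$ with $D=\int_0^1\nabla^2\bar\xi(tm,b)\,dt$. Since $4\xi^{-3}I\preceq\nabla^2\xi\preceq I/2$, it follows that $0\prec D\preceq I/2$, and $D\succeq cI$ on bounded sets.

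As $\bar\xi\ge2$, we get $|\nabla\bar\xi|^2\le q/2\le\bar\xi q/4$. Also $q\le|m|\le\bar\xi$, by $|\nabla\xi|\le1$ and Jensen's inequality. Therefore
$$\Gamma^\xi\ge\bar\xi q/4\ge\tfrac12m^TDm\ge0.\tag{B.1}$$

*Large $S$.* For $\varphi=\chi$, or a coordinate of $h$, the functions $\varphi$, $\nabla\varphi$ and $\theta\cdot\nabla\varphi$ are bounded. Indeed, $h$ and $\theta\cdot h$ are sums of Schwartz functions and averages of Schwartz functions of $n\cdot\theta$. Writing $\theta=m+C^{1/2}Z$ with $Z\sim\mathcal N_0$ gives
$$m\cdot\nabla\bar\varphi=\mathbb E_x[\theta\cdot\nabla\varphi]-\mathbb E[(|Z|^2-d)\varphi]=O(1).$$
Moreover, ${\rm tr}(C\,\mathbb E_x\nabla h)=\mathbb E_x[(\theta-m)\cdot h]=O(\sqrt S)$. The contributions to $\Gamma^{\rm rest}$ are thus:

- $(1-\nu)|m|^2+{\rm tr}\,C-d\ge S/2-d$ from the term $\theta$ of $H$;
- $O(1+\sqrt S)$ from $h$;
- $O(\gamma(1+S))$ from the terms with coefficient $\gamma'$;
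- at least $-O(1)$ from $\chi$.

Their sum is at least $S/4$ for $S\ge S_0$ and small $\gamma$, with $S_0$ independent of $L$. With (B.1), this proves the second case of (12).

*Bounded $S$.* On $\{S\le S_0\}$, evenness in $m$ gives
$$\Gamma^{\rm rest}(m,b)={\rm tr}\big(b\,\beta(0,b)\big)+O(|m|^2),$$
with a constant independent of $L$. The two terms containing $\Omega$ in (A.1) contribute nothing to this trace, because $\Omega$ and $b\Omega b$ are antisymmetric. By (6),
$${\rm tr}\big(b\,\beta(0,b)\big)\ge c\int(n^Tbn)^4d\sigma+c\int(n^Tbn)^2d\sigma'-O(\gamma|b|^2).$$
The two integrals are at least $c|b|^4$ and $c|b'|^2$. By (B.1), a large $L$ absorbs the error $O(|m|^2)$. This proves (12).

*The rotational term.* Let $\mathcal Bb$ be the linear part of (11) at $\gamma=0$. If $b'=0$, then
$${\rm tr}(\Omega b\,\mathcal Bb)=(b\,\mathcal Bb)_{21}-(b\,\mathcal Bb)_{12}=b_{22}^2+\sum_{j\ge3}b_{2j}^2+2b_{12}^2\ge\tfrac12|b|^2.$$
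For general $b$, this quadratic form is therefore at least $\frac13|b|^2-O(|b'|^2)$. On $\{S\le S_0\}$ we have $g=O(|m|)$ and $\beta=\mathcal Bb+O(|m|^2+|b|^2+\gamma|b|)$. Young's inequality gives, for small $\gamma$,
$$T\ge\tfrac14|b|^2-O\big(|m|^2+|b'|^2+|b|^4\big).$$
Globally, $|g|\lesssim\sqrt{1+S}$ and $|\beta|\lesssim1$, so $|T|\lesssim1+S$. Combining these bounds with (12), first for small $\lambda$ and then for $\gamma\ll\lambda$, proves (13). ∎

### B.2. Proof of Proposition 4

*(i)* Since $Ym=-Cg$ and $YP=\beta$,
$$Y\Lambda=-m\cdot g+\tfrac12m^T\beta m+{\rm tr}\big((I-C)\beta\big)=-\Gamma_{1/2}.$$
On $\{\Lambda\ge\delta/2\}$, the norm $|x|$ is bounded below. Hence (12) gives the claim for small $\gamma$.

*(ii)* By parity, $\mathcal M$ does not couple $m$ and $b$. Its mean block is $\dot m=-Rm$, where $R=\nabla g(0)$. Inequality (12) at $b=0$ gives $m^TRm\ge c|m|^2$.

By (11), the covariance block splits into three kinds of subsystems.

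- The pair $(b_{12},b_{22})$ obeys $\dot b_{12}=-b_{22}$ and $\dot b_{22}=2b_{12}+\gamma b_{22}$. Its eigenvalues are $\gamma/2\pm i\sqrt{2-\gamma^2/4}$.
- For each $j\ge3$, we have $\dot b_{1j}=-\frac2{d+1}b_{1j}-b_{2j}$ and $\dot b_{2j}=b_{1j}$. This system has negative trace and determinant one, so it is stable.
- On the remaining entries, the system is a restriction of the negative definite map $b'\mapsto-(2b'+({\rm tr}\,b')\Pi)/(d+1)$.

This proves the spectral claims.

Let $b_s$ collect the entries other than $b_{12},b_{22}$. Choose a positive definite form $Q_s(b_s)$ whose derivative along the linear system is $-|b_s|^2$. It does not depend on $\kappa$ or $\gamma$. The positive definite form $Q_u=2b_{12}^2+\gamma b_{12}b_{22}+b_{22}^2$ has derivative $\gamma Q_u$. Thus $Q=|m|^2+Q_s-Q_u$ satisfies
$$YQ\le-c\,(|m|^2+|b_s|^2)-\gamma Q_u+O(|x|^3).$$
Where $Q\ge0$, we have $|x|^2\lesssim|m|^2+|b_s|^2$. So $YQ\le-c|x|^2$ on $U\cap\{Q\ge0\}$ for small $\delta$, independently of $\gamma$.

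The same display gives $YQ\le-c_\gamma|x|^2$ on an open ball about $0$ whose radius depends on $\gamma$. On the compact remainder of $U$, strict negativity extends from $\{Q\ge0\}$ to $\{Q\ge-q_0\}$ for some $q_0>0$.

*(iii)* For a constant $L'$, set
$$\phi=\frac\ell2\Big[{\rm tr}\big(\Pi(P-I)\big)+P_{12}+\kappa\big(\tfrac14b_{12}b_{22}-Q_s\big)\Big]-L'|m|^2.$$
By (11),
$${\rm tr}(\Pi\beta)+\beta_{12}={\rm tr}\,b+\kappa b_{22}^2+O\big(|m|^2+|b|^3+\gamma|b|^2\big).$$
Also $Y(b_{12}b_{22})=2b_{12}^2-b_{22}^2+O(|x|^3+\gamma|b|^2)$. The linear term of $r$ therefore cancels, and
$$
\begin{aligned}
r+Y\phi={}&\frac{\ell\kappa}2\big(\tfrac12b_{12}^2+\tfrac34b_{22}^2+|b_s|^2\big)+2L'm^TRm\\
&+O(|m|^2)+O\big(|x|^3+\gamma|b|^2\big).
\end{aligned}
$$
The constant in $O(|m|^2)$ does not depend on $L'$. Fix $L'$ large enough to dominate it. For $\delta$ and $\gamma$ small in terms of $\kappa$, we obtain on $U$
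$$c\kappa|x|^2\le r+Y\phi\lesssim|m|^2+\kappa|b|^2.\tag{B.2}$$

*(iv)* We have
$$Y\Theta+r\Theta=e^\phi\big[-\Gamma_{1/2}+(r+Y\phi)\Lambda\big].$$
By (B.2), $(r+Y\phi)\Lambda\lesssim\delta|m|^2+\kappa|b|^4$ on $U$. For small $\kappa$ and $\delta$, this is absorbed by (12). The gradient formula follows from $\phi(0)=0$ and the expansion of $\Lambda$. ∎

## Appendix C. Dynamics of the Mixture

### C.1. Proof of Proposition 5

Constants in this proof may depend on $K$ and on all parameters. We use the fact that a finite Gaussian mixture determines its mixing measure $\sum_kw_k\delta_{x_k}$ [14].

*Step 1: stationary states.* If $\dot x_k=0$ whenever $w_k>0$, then (5) and the positivity of $W$ force $x_k=0$ for all such $k$. Conversely, if all $x_k=0$, then $u=0$ and the state is stationary.

By Lemma 1, $V(x_k)=\langle x\rangle+O(\max_j|x_j|^2)$. The linearized equations at a stationary state are therefore
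$$\frac d{dt}\langle x\rangle=(\gamma\mathcal M-{\rm Id})\langle x\rangle,\qquad\frac d{dt}(x_k-x_K)=\gamma\mathcal M(x_k-x_K),\tag{C.1}$$
together with weight equations driven by the $x_k$. For $K\ge2$, Proposition 4(ii) gives linear instability. This proves (b).

*Step 2: the only possible limit is $\mathcal N_0$.* Consider a nondegenerate solution whose density converges weakly to $\rho_\infty$. Since $\min_k\mathcal N_{x_k}\le\rho\le\max_k\mathcal N_{x_k}$, we have $|f|\lesssim1+|\theta|^2$, uniformly in the weights. So the field (3) extends continuously to zero weights.

By Arzelà–Ascoli, some sequence of time shifts tending to infinity converges uniformly on $[0,1]$ to a solution of the extended system. Its density is constantly $\rho_\infty$, so its mixing measure is constant. Each of its components with positive initial weight then stays in a finite set for small times, and so has zero initial velocity. Step 1 gives $\rho_\infty=\mathcal N_0$.

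*Step 3: every component converges.* At any limit point of the original solution, $u=0$, and for each $j$ either $w_j=0$ or $x_j=0$. Since $r(0)=0$, it follows that for each $k$, as $t\to\infty$,
$$\dot x_k=\gamma Y(x_k)+o(1),\qquad\frac d{dt}\log w_k=\gamma r(x_k)+o(1).$$
By Proposition 4(i), $x_k$ eventually stays in $U$. Put $q(t)=Q(x_k(t))$.

Suppose that $\liminf q<-s$ for some $s\in(0,q_0]$. By Proposition 4(ii), at late times $\dot q<0$ whenever $q=-s$. Hence eventually $q\le-s$, and $|x_k|$ is bounded below. Proposition 4(iii) then gives
$$\frac d{dt}\big[\log w_k+\phi(x_k)\big]=\gamma(r+Y\phi)(x_k)+o(1)\ge c>0$$
at late times. This contradicts $w_k\le1$.

Thus $\liminf q\ge0$, and Proposition 4(ii) applies at all late times:
$$\dot q\le-c|x_k|^2+o(1)\le-c'q+o(1)$$
for some $c'>0$. The second inequality gives $q\to0$. The first then gives $\int_t^{t+1}|x_k|^2\to0$. As $\dot x_k$ is bounded, $x_k\to0$.

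*Step 4: such solutions form a null set.* Use the coordinates
$$\big(\varepsilon w_1,\dots,\varepsilon w_{K-1},\ \langle x\rangle,\ x_1-x_K,\dots,x_{K-1}-x_K\big).$$
By (C.1), at every point with all $x_k=0$, including those with zero weights, the Jacobian of (3) is $\mathcal J+O(\varepsilon)$. Here
$$\mathcal J={\rm diag}(0,\ \gamma\mathcal M-{\rm Id},\ \gamma\mathcal M,\dots,\gamma\mathcal M).$$

Choose $\omega>0$ below the largest real part of an eigenvalue of $\mathcal J$, and different from all these real parts. Solving Lyapunov equations on the stable and unstable subspaces of $\mathcal J-\omega$ gives a symmetric matrix $X$, with a positive eigenvalue, such that
$$z^TX(\mathcal J-\omega)z\ge|z|^2\quad\text{for all }z.$$

Take $\varepsilon$ small. Let $\mathcal O$ be the product of the scaled closed simplex with a small closed ball in the remaining coordinates. This set is convex. By Lemma 1, the Jacobian on it can be made as close to $\mathcal J$ as we wish. The difference $z$ of two solutions in $\mathcal O$ then satisfies
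$$\frac d{dt}z^TXz\ge2\omega\,z^TXz.$$
If both solutions stay in $\mathcal O$ forever, boundedness forces $z^TXz\le0$ initially.

The states whose solutions stay in $\mathcal O$ form a relatively closed set. It meets each line parallel to a fixed eigenvector of $X$ with positive eigenvalue at most once, so it is null by Fubini's theorem. By Step 3, every solution described in (c) lies in this set at some integer time. The flow maps are diffeomorphisms between open sets of states, so (c) follows. ∎

### C.2. Proof of Proposition 6

On $\overline{\mathcal T}$, the quantity $v$ is comparable to $\langle\Theta\rangle$. Hence $\mu\lesssim\gamma^{3/2}$, and $|x_k|\lesssim\sqrt\delta$. We check the three bounds in turn.

*First bound.* If $\Lambda(x_k)=\delta$, then Proposition 4(i) and Lemma 1 give
$$\frac d{dt}\Lambda(x_k)\le-c_\delta\gamma+O(\gamma^{3/2}).$$

*Second bound.* Write $\pi(x)=(m,b+mm^T)$. By (3),
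$$\dot p=\Big\langle d\pi[\gamma Y-V]+\big(\gamma r-u-\langle\gamma r-u\rangle\big)\pi\Big\rangle.$$
The function being averaged equals $-V(0)$ at $x=0$, and its $C^2$ norm is $O(\gamma+\mu)$. By (A.2) and Lemma 1, $\dot p=-p+O(\gamma\mu+\mu^2)$. If $|p|=\gamma^2$, then
$$\frac d{dt}|p|\le-\gamma^2+O(\gamma^{5/2}).$$

*Third bound.* By (3),
$$\frac d{dt}\langle\Theta\rangle=\gamma\langle Y\Theta+r\Theta\rangle-\langle d\Theta[V]\rangle-\big\langle(u-\langle u\rangle)\Theta\big\rangle-\gamma\langle r\rangle\langle\Theta\rangle.$$
By Proposition 4(iv), the first term is at most $-c\gamma v_m+O(\gamma^2v)$. For the second term, we have on $U$
$$d\Theta[V]=m\cdot\nabla u+{\rm tr}(b\nabla^2u)+O\big(|x|^2|V(x)|\big),\qquad|V(x)|\lesssim|p|+\mu^2+\sqrt\delta\,\mu.$$
By (4), its main part averages to $\mathcal I$. The third term is $O(\sqrt\delta\,\mu v)$ by Lemma 1, and the fourth is $O(\gamma\mu v)$ by (A.2). Altogether,
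$$\frac d{dt}\langle\Theta\rangle\le-\mathcal I-c\gamma v_m+O\big(\sqrt\delta\,\gamma^3+\gamma^{7/2}\big).$$
Suppose $\langle\Theta\rangle=\gamma^{3/2}$. Since $v_m\le\gamma$, Lemma 1 gives
$$\mathcal I+c\gamma v_m\gtrsim\mathcal I+v_m^2\gtrsim v^2\gtrsim\gamma^3.$$
The derivative is thus at most $-c\gamma^3$ for small $\delta$ and $\gamma$.

In all three cases the derivative is negative, with a margin independent of $K$. ∎

### C.3. Proof of Proposition 7

*One component.* Let $\tau\le\gamma$. The residual differs by $O(\sqrt\gamma)$ in $\|\cdot\|$ from the affine residual obtained by setting $\gamma=0$ in (9). Hence
$$J^TJ=I+O(\sqrt\gamma),\qquad J^T\bar F=m+O\big(\sqrt\gamma\,\sqrt{1+S}\big).$$
For $K=1$, the flow is
$$\dot m=-P^{-1}J^T\bar F,\qquad\dot P=J^TJ-P.$$
The second equation keeps $P$ and $P^{-1}$ bounded, and eventually gives $P=I+O(\sqrt\gamma)$. The first then shows that the solution is global and that eventually $m=O(\sqrt\gamma)$.

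Consider a fixed small ball about $(m,P)=(0,I)$. Differentiating the Gaussian density shows that, on this ball, the field is $O(\sqrt\gamma)$-close in $C^1$ to $(-P^{-1}m,\ I-P)$. The latter has Jacobian $-{\rm Id}$ at the center. So the ball is forward invariant, and the flow contracts distances in it at rate $e^{-t/2}$.

There is therefore a unique equilibrium $x_\star$, and it attracts every solution exponentially. For the unperturbed map, $x_\star=0$ because $Y(0)=0$. This proves (i).

*The trapping region.* Now fix $\gamma$, and let constants depend on all parameters except $K$ and $\tau$. The perturbation changes $g,\beta,r$ by $O(\tau)$ in $C^2$ on compact sets of nondegenerate Gaussians. By the contraction above, $x_\star=O(\tau)$.

The three derivatives in Proposition 6 change by $O(\tau)$, uniformly in $K$. For small $\tau$, the set $\mathcal T$ thus remains forward invariant, and it contains the states with all $x_k=x_\star$. This proves (ii).

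*The hypotheses of Proposition 5.* Substitute $\theta=m_\star+C_\star^{1/2}\theta^\circ$. Mark the quantities of the perturbed problem in these coordinates by $\circ$. Then $Y^\circ(0)=0$.

Suppose that $x$ and $x^\circ$ describe the same Gaussian. The Lipschitz bounds give, globally,
$$g^\circ(x^\circ)=g(x)+O\big(\tau\sqrt{1+S}\big),\qquad\beta^\circ(x^\circ)=\beta(x)+O(\tau).$$
Also $m^\circ=m+O(\tau\sqrt{1+S})$ and $b^\circ=b+O(\tau S)$. Thus $W$ and $\Gamma_{1/2}$ change by $O(\tau(1+S))$. By (13) and Proposition 4(i), both remain at least $c(1+S)$ outside a fixed compact set containing $U$.

On that compact set, $g^\circ,\beta^\circ,r^\circ$ are $O(\tau)$-close in $C^2$ to $g,\beta,r$. So Proposition 4(i) and the spectral claims in Proposition 4(ii) persist. The differences $W^\circ-W$ and $Y^\circ Q-YQ$ vanish at $0$ together with their gradients, and are therefore $O(\tau|x|^2)$. This preserves the positivity of $W$ and the inequality for $YQ$.

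Finally, $r^\circ+Y^\circ\phi$ vanishes at $0$ and has gradient $O(\tau)$ there. Since $\mathcal M^\circ$ has bounded inverse, adding a linear function of size $O(\tau)$ to $\phi$ removes this gradient. The result differs from $r+Y\phi$ by $O(\tau|x|^2)$ on $U$, so Proposition 4(iii) persists. ∎
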